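# Polynomial Covert Gains from Phase Angles When the Adversary's Noise Power Is Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies covert communication by a reflector with $N$ equally spaced pairs of phase angles over complex Gaussian channels. Alice and Bob share an unlimited key, and covertness is measured by KL divergence. The adversary Willie uses an optimal detector but knows only a regular prior on his noise powers. His channel phases are also random. We show that the optimal throughput is determined by the amplitude $a_n$ at which an associated phasor sequence becomes detectable in white Gaussian noise. Against two receivers, with $N\ge2$, it is $\Theta(na_n)$ for every phase law. Against one receiver it is $\Theta(na_n^{1/N})$ under a mild memory condition. We obtain the exact first-order throughput when the phasor law is also invariant under a transitive group of time permutations and $n^{-1/2}\ll a_n\ll n^{-1/4}$. We also find the exact constants of an $n^{1-1/(2N)}$ law for one receiver with known phase, and of an $n^{3/4}$ law for two receivers with i.i.d. uniform phases. In the first of these cases, unequal spacing of the $N$ pairs strictly lowers the exponent.

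## I. Introduction

In covert communication, Alice sends a message to Bob while an adversary, Willie, tests whether she is transmitting at all. Over additive white Gaussian noise channels she can send $\Theta(\sqrt n)$ bits in $n$ channel uses. This is the square root law [1]–[3].

Qiao, Cao, Zhang, Xu and Liu [4] asked what phase can contribute when Alice is a reflecting surface. They report that two pairs of phase angles halve Willie's divergence relative to BPSK, that more pairs add nothing, and that one secret rotation of the whole codeword does as well. They conjecture that equally spaced angles are needed for the full gain, and they leave the optimal use of phase open.

In their model Willie knows his noise power. A radiometer, which ignores phase, then enforces the square root law, so phase can change only a constant. A standard way to disable the radiometer is noise uncertainty [5]. With Gaussian codebooks, or against a radiometer, such uncertainty permits positive covert rates [6]–[8]. We ask what happens when Alice has finitely many phase angles and Willie is unrestricted. In this setting phase decides the exponent.

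Several ingredients are known.

- Higher moments reveal PSK signals [9], [10].
- Cross-correlation of two receivers counters noise uncertainty [11], and intensity correlation needs no phase reference [12].
- Quadrature rules give constellations that imitate a Gaussian law [13]. The closest work in this direction is by Bai et al. [14], who design covert ring constellations from Gauss–Laguerre rules.

We claim no novelty for moment matching as a way to build constellations. To our knowledge, earlier work gives neither converses over all codes for this setting nor the throughput under a general law of phase uncertainty.

Our main theorem reduces the coding problem to a Gaussian detection problem that contains no code. It gives the order of the throughput for every phase law when Willie has two receivers and $N\ge2$. For one receiver it does so whenever the phasor sequence has memory. Under a symmetry condition, and away from the two extreme scales, it gives the exact first-order term. Two further theorems give exact constants for one model at each extreme, and prove the analogue of the equal-spacing conjecture in our setting.

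Section II describes the model and Section III states the results. Sections IV and V prove achievability and the converses. Section VI evaluates the constants, and Section VII concludes.

## II. Prerequisites

Logarithms are natural, and $\langle y_i\rangle=\frac1n\sum_i y_i$. The letters $c,C$ denote positive constants that do not depend on $n$.

### A. System Model

As in [4], the receivers subtract the direct signal of the RF source. Alice chooses reflection coefficients $x_i=r_ie^{j\theta_i}$ with $0\le r_i\le1$ and $\theta_i\in\Phi$. The set $\Phi$ is closed and nonempty, and consists of *angle pairs* $\{\theta,\theta+\pi\}$. The main case is $\Phi_N=\{t\pi/N:1\le t\le 2N\}$.

Bob and Willie's $d\in\{1,2\}$ receivers observe
$$Y_{B,i}=\sqrt G\,x_i+Z_{B,i},\qquad W_{\ell,i}=e^{j\Theta_{\ell,i}}x_i+Z_{\ell,i}.$$
Here $G>0$ and $Z_{B,i}\sim\mathcal{CN}(0,1)$. Given $S=(S_\ell)$, all noises are independent and $Z_{\ell,i}\sim\mathcal{CN}(0,S_\ell)$. Willie's path gains are absorbed into $S_\ell$.

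The powers $S_\ell$ are independent and constant over the codeword. Their laws do not depend on $n$ and satisfy
$$S_\ell\ge s_0>0,\qquad \lim_{t\downarrow0}\mathcal D(S_\ell+t\,\|\,S_\ell)=0.\tag{1}$$
An example is a noise floor plus an exponentially distributed excess.

The array $\Theta$ is independent of everything else. Its joint law is arbitrary and may depend on $n$. All parties know the laws of $S$ and $\Theta$, but not their realizations.

### B. Codebook Construction

A code maps a uniform message in $\{1,\dots,M\}$ and a secret key to a word $x$. The key is shared with Bob and has unrestricted size. The converses apply to all such codes. We write
$$P_x=\langle|x_i|^2\rangle,\qquad m_l=\langle|x_i|^{2l}\rangle .$$

For achievability, the key is a codebook with i.i.d. entries $\sqrt P\,\xi$, where $P\to0$ and $\xi=\sqrt t\,e^{j\theta}$. The variable $t$ is bounded with mean one. The angle $\theta\in\Phi$ is independent of $t$ and has the same law as $\theta+\pi$.

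### C. Hypothesis Test

Let $Q_0$ be the law of Willie's observations when $x=0$ (hypothesis $\mathcal H_0$), and $Q_1$ their law when the code is used ($\mathcal H_1$). Both are averaged over $S$ and $\Theta$.

Fix $\epsilon>0$. A sequence of codes is *covert* if Bob's average error probability tends to zero and $\mathcal D(Q_1\|Q_0)\le\epsilon$ for all large $n$.

The *throughput is* $\Theta(r_n)$ if some covert sequence has $\log M\ge cr_n$ and every covert sequence has $\log M=O(r_n)$. It is *asymptotic to* $r_n$ if $\log M/r_n\to1$ is attainable and $\limsup \log M/r_n\le1$ always holds.

### D. Problem Formulation

Define the following quantities.

| | $k$ | $f(W_i)$ | phasor $u_i$ | $V(S)$ |
|---|---|---|---|---|
| $d=1$, $\Phi=\Phi_N$ | $N$ | $W_{1,i}^{2N}$ | $e^{2jN\Theta_{1,i}}$ | $(2N)!\,S_1^{2N}$ |
| $d=2$ | $1$ | $W_{1,i}\overline{W}_{2,i}$ | $e^{j(\Theta_{1,i}-\Theta_{2,i})}$ | $S_1S_2$ |

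Given $(x,S,\Theta)$, the statistic $f(W_i)$ has mean $|x_i|^{2k}u_i$. Its variance at $x_i=0$ is $V(S)$. Put $g(S)=k!/\sqrt{V(S)}$, and let $g^*<\infty$ be its essential supremum.

**Definition 1.** With $Z'\sim\mathcal{CN}(0,I_n)$ independent of $u$, let
$$\Delta_n(a)=\mathcal D(au+Z'\,\|\,Z').$$
Define $a_n$ and $P_n$ by
$$\Delta_n(a_n)=1,\qquad \mathbb E\,\Delta_n\big(g(S)P_n^k\big)=\epsilon.$$

We have $\Delta_n(a)=na^2-I(u;au+Z')$, and this mutual information is concave in $a^2$ [15]. Hence
$$\Delta_n(\lambda a)\ge\lambda^2\Delta_n(a)\quad\text{for }\lambda\ge1.\tag{2}$$
With $R=\mathbb E\,uu^\dagger$, the Gaussian entropy bound and Hadamard's inequality give
$$na^2\ \ge\ \Delta_n(a)\ \ge\ na^2-\log\det(I+a^2R)\ \ge\ n\big(a^2-\log(1+a^2)\big).\tag{3}$$
So $a_n$ and $P_n$ are well defined, and $n^{-1/2}\le a_n\le Cn^{-1/4}$. By (2), $P_n^k=\Theta(a_n)$.

**Definition 2.** The sequence $u$ *has memory* if, for some fixed $\gamma>0$ and all large $n$, there are at least $\gamma n$ disjoint pairs $\{i,i'\}$ with $|\mathbb E\,u_i\bar u_{i'}|\ge\gamma$. It is *homogeneous* if, for each $n$, its law is invariant under a transitive group of permutations of $\{1,\dots,n\}$.

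## III. Main Results

All results refer to the model of Section II.

**Theorem 1.** *Let $\Phi=\Phi_N$. Suppose either that $d=1$ and $u$ has memory, or that $d=2$ and $N\ge2$.*

*(a) The throughput is $\Theta\big(na_n^{1/k}\big)$.*

*(b) If in addition $u$ is homogeneous, $n^{1/2}a_n\to\infty$ and $n^{1/4}a_n\to0$, then the throughput is asymptotic to $GnP_n$.*

*For $d=2$, both converses hold for every $\Phi$.*

**Corollary 1.** *Let $\Phi=\Phi_N$, with $N\ge2$ if $d=2$. The throughput has the following orders.*

| Law of $u$ | $d=1$ | $d=2$ |
|---|---|---|
| (i) constant in time, with any law | $n^{1-1/(2N)}$ | $\sqrt n$ |
| (ii) unknown frequency | $n\,(\log n/n)^{1/(2N)}$ | $\sqrt{n\log n}$ |
| (iii) coherence time $T$, $2\le T\le n$ | $n\,(nT)^{-1/(4N)}$ | $n^{3/4}T^{-1/4}$ |

*In (ii), $u_i=e^{j(\psi+\omega i)}$, with $\psi$ uniform and $\omega$ independently uniform on $\{2\pi t/n:0\le t\le n/4\}$. In (iii), either $u$ is constant on blocks of length $T\mid n$ with independent uniform values, or its angle is a random walk with $\mathcal N(0,1/T)$ steps.*

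*In (ii), and in the block model with $T\to\infty$ and $T/n\to0$, the throughput is asymptotic, respectively, to*
$$Gn\Big(\frac{\log n}{n\,g^{*2}}\Big)^{1/(2k)}\qquad\text{and}\qquad Gn\Big(\frac{2\epsilon}{nT\,\mathbb E\,g(S)^4}\Big)^{1/(4k)} .$$

For a general $\Phi$, let $k(\Phi)$ be the least $k\ge1$ such that no law on $\Phi$ has $\mathbb E\,e^{2jl\theta}=0$ for all $1\le l\le k$.

**Theorem 2.** *Let $d=1$ and $\Theta\equiv0$, so that Willie knows the phase.*

*(a) If $\Phi$ is not the whole circle, then $k(\Phi)<\infty$ and the throughput is $\Theta\big(n^{1-1/(2k(\Phi))}\big)$. If $\Phi$ has $N$ angle pairs, then $k(\Phi)\le N$, with equality exactly when $\Phi$ is a rotation of $\Phi_N$.*

*(b) For $\Phi=\Phi_N$, the throughput is asymptotic to*
$$G\Big(\frac{c_N\,\epsilon}{\mathbb E\,S_1^{-2N}}\Big)^{1/(2N)}n^{1-1/(2N)},$$
*where $c_1=2$ and $c_N=\binom{2N}{N}+2$ for $N\ge2$.*

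**Theorem 3.** *Let $d=2$, and let all $\Theta_{\ell,i}$ be independent and uniform. Put*
$$\alpha=\tfrac14\big(\mathbb E S_1^{-4}+\mathbb E S_2^{-4}\big),\qquad \beta=\mathbb E S_1^{-2}\,\mathbb E S_2^{-2}.$$
*For every $\Phi$, the throughput is asymptotic to $G\,[2\epsilon(1/\alpha+1/\beta)]^{1/4}\,n^{3/4}$.*

**Remark 1.** In Theorem 2 the gain does not saturate, since each further equally spaced pair raises the exponent. Rotating a whole codeword is also no longer equivalent to rotating each symbol. The N-BPSK codebook of [4] falls under row (i) with one angle pair, so it carries $O(\sqrt n)$ nats. Two angle pairs used symbol by symbol carry order $n^{3/4}$.

**Remark 2.** The memory condition cannot simply be dropped. With one receiver and i.i.d. uniform phases, matching more moments of $t$ in Lemma 2 below gives exponents arbitrarily close to one. The range of $a_n$ in Theorem 1(b) cannot be dropped either. The throughputs in Theorem 2(b) with $N\ge2$ and in Theorem 3 exceed $GnP_n$ by a constant factor.

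**Remark 3 (Technical challenges and solutions).** Neither $Q_0$ nor $Q_1$ is a product law, and Alice may vary her amplitudes in any secret pattern. We replace Willie's samples by Gaussian ones, one at a time. This is the replacement method used for channel universality [16] and for tensorizing channel comparisons [17]. The resulting Gaussian log-likelihood ratio is convex, so Jensen's inequality removes the secret pattern. Willie's moment tests control the replacement error for every covert code.

## IV. Proof of Achievability

The first lemma, proved in Appendix A, converts power into throughput.

**Lemma 1.** *(a) If $P\to0$ and $nP\to\infty$, the codebook of Section II-B is reliable with $\log M=(1-o(1))GnP$.*

*(b) For any reliable codes with $\log M\to\infty$ and any $\eta>0$, we have $\Pr\{GnP_x\ge(1-\eta)\log M\}\to1$.*

Define the complex Hermite polynomials by
$$\sum_{p,q}H_{pq}(w;s)\frac{y^pz^q}{p!\,q!}=e^{yw+z\bar w-syz}.$$
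They form an orthogonal basis under $\mathcal{CN}(0,s)$, with squared norms $p!\,q!\,s^{p+q}$. Rotating $w$ by $\theta$ multiplies $H_{pq}$ by $e^{j(p-q)\theta}$. For $Z\sim\mathcal{CN}(0,s)$, the generating function gives
$$\mathbb E H_{pq}(x+Z;s+P)=H_{pq}(x;P),\qquad w^p\bar w^q=\sum_l\tbinom pl\tbinom ql\,l!\,s^lH_{p-l,q-l}(w;s).\tag{4}$$

Fix $S$, and put $s_\ell=S_\ell+P$ and $\Gamma=\prod_\ell\mathcal{CN}(0,s_\ell)$. Let $Q^\nu$ be the law of one sample when the input is $\sqrt P\xi$ and the channel phases $(\vartheta_\ell)$ have law $\nu$. Define
$$\chi_r=\sum_{\sum_\ell(p_\ell+q_\ell)=r}\Big|\mathbb E\prod_\ell H_{p_\ell q_\ell}(\xi;1)\Big|^2\,\Big|\mathbb E_\nu e^{j\sum_\ell(p_\ell-q_\ell)\vartheta_\ell}\Big|^2\prod_\ell\frac{(P/s_\ell)^{p_\ell+q_\ell}}{p_\ell!\,q_\ell!}.$$

**Lemma 2.** *Uniformly in $S$ and $\nu$, we have $\chi_r\le(CP/\min_\ell s_\ell)^r$, even with the factors involving $\nu$ replaced by one. Moreover,*
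$$\mathcal D(Q^\nu\|\Gamma)\le\frac12\sum_{r\ge1}\chi_r+\frac12\Big(\sum_{r\ge1}3^r\chi_r\Big)^{3/2}.\tag{5}$$

*Proof.* For $\zeta\sim\mathcal{CN}(0,1)$, we have $H_{pq}(\xi;1)=\mathbb E_\zeta(\xi+j\zeta)^p(\bar\xi+j\bar\zeta)^q$. Since $\xi$ is bounded, $|H_{pq}(\xi;1)|^2\le C^{p+q}p!\,q!$. This gives the first claim.

The function $h=dQ^\nu/d\Gamma-1$ is bounded. By (4), its Hermite component of degree $r$ has squared norm $\chi_r$. Gaussian hypercontractivity [18] gives $\|h\|_4^2\le\sum_r3^r\chi_r$. Now integrate the inequality $(1+h)\log(1+h)-h\le\frac12h^2+\frac12|h|^3$. ∎

Compare the law of $(S+P,W)$ under $\mathcal H_1$ with that of $(S,W)$ under $\mathcal H_0$. The chain rule and (1) give
$$\mathcal D(Q_1\|Q_0)\le o(1)+\mathbb E\,\mathcal D\big(Q_1(\cdot\mid S)\,\|\,\Gamma^n\big).\tag{6}$$

### A. Arbitrary Phase Laws

Take $\theta$ uniform on $\Phi_N$. Take $t$ from the $(N+1)$-point Gauss–Laguerre rule, so that $\mathbb E t^l=l!$ for $l\le2N$. Let $v$ be the mean of the phasor under $\nu$.

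For $d=1$, only terms with $2N\mid p-q$ survive in $\chi_r$. Those with $1\le p=q\le2N$ vanish. Those with $|p-q|=2N$ carry the factor $|v|^2$, and the two of lowest degree sum to $2g(s)^2P^{2N}|v|^2$. All remaining terms have degree at least $4N$.

For $d=2$, odd degrees vanish and $\mathbb E\xi^2=0$. Thus $\chi_2=2g(s)^2P^2|v|^2$.

In both cases Lemma 2 gives
$$\mathcal D(Q^\nu\|\Gamma)\le a^2|v|^2+CP^{4k},\qquad a=\sqrt{1+CP}\,g(S)P^k.\tag{7}$$
Under the same $\nu$, the Gaussian sample $au_i+Z_i'$ has mean $av$. Its divergence from $\mathcal{CN}(0,1)$ is therefore at least $a^2|v|^2$.

Now replace $W_i$ by $au_i+Z'_i$, one index at a time, and change the reference law accordingly. By the chain rule, the divergence is that of the other $n-1$ samples plus an average single-letter divergence. In the latter, $\nu$ is the posterior law of the phases at time $i$ given the other samples. The first term and this posterior are the same before and after the replacement. By (7), each step lowers the divergence by at most $CP^{4k}$. Hence
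$$\mathcal D(Q_1\|Q_0)\le\mathbb E\,\Delta_n\big(\sqrt{1+CP}\,g(S)P^k\big)+CnP^{4k}+o(1).\tag{8}$$

For Theorem 1(a), take $P^k=ca_n$ with $c$ small. For Theorem 1(b), take $P=(1-\eta)P_n$, for which $nP^{4k}\to0$. By (2), the right side of (8) is eventually below $\epsilon$ in each case. Apply Lemma 1(a), and in part (b) let $\eta\to0$ slowly.

### B. Known Phase

The samples are now i.i.d. given $S$. Let $k=k(\Phi)$. Choose a symmetric law of $\theta$ with $\mathbb E e^{2jl\theta}=0$ for $1\le l<k$, and choose $t$ with $\mathbb E t^l=l!$ for $l\le k$. Then $\chi_r=0$ for $1\le r<2k$. By (5) and (6), $P=cn^{-1/(2k)}$ is covert.

For $\Phi_N$ with $N\ge2$, take $\theta$ uniform. Appendix B gives a finitely supported $t$ with
$$\mathbb E t^l=l!\quad(l<N),\qquad \mathbb E t^N=N!\,(1-2/c_N).\tag{9}$$
The first nonzero terms have indices $(N,N)$, $(2N,0)$ and $(0,2N)$. They give
$$\chi_{2N}=\Big[\frac4{c_N^2}+\frac{2(c_N-2)}{c_N^2}\Big](P/s_1)^{2N}=\frac2{c_N}(P/s_1)^{2N}.$$
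The last expression also holds for $N=1$ with $t=1$. So for $P=O(n^{-1/(2N)})$,
$$\mathcal D(Q_1\|Q_0)\le nP^{2N}\,\mathbb E S_1^{-2N}/c_N+o(1).$$
Lemma 1(a) gives the constant of Theorem 2(b).

### C. Independent Uniform Phases

Let $t=\kappa$ with probability $1/\kappa$, and $t=0$ otherwise. The samples are i.i.d. given $S$, and only terms with $p_\ell=q_\ell$ survive. For $P=O(n^{-1/4})$, evaluating $\chi_4$ gives
$$\mathcal D(Q_1\|Q_0)\le\tfrac12nP^4\big[\alpha(\kappa-2)^2+\beta(\kappa-1)^2\big]+o(1).$$
At $\kappa=1+\alpha/(\alpha+\beta)$ the bracket equals $\alpha\beta/(\alpha+\beta)$. This gives the constant of Theorem 3.

## V. Proof of Converse

Fix a covert sequence. We pass to subsequences freely and may assume $\log M\to\infty$. We use three standard facts.

- **(F1)** $\mathcal D(Q_1\|Q_0)\ge\mathbb E_1\varphi-\log\mathbb E_0e^\varphi$ for bounded $\varphi$.
- **(F2)** $Q_1(A)\log(1/Q_0(A))\le\epsilon+\log2$. So a statistic that is $O_p(1)$ under $\mathcal H_0$ is $O_p(1)$ under $\mathcal H_1$.
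- **(F3)** Conditioning the word $x$ on an event of probability $\rho$ leaves a divergence of at most $(\epsilon+h_2(\rho))/\rho$, where $h_2$ is binary entropy.

### A. Moment Tests

Let $\hat s_\ell=\langle|W_{\ell,i}|^2\rangle$. For a fixed receiver, whose index we omit, put
$$U_{pq}=\sqrt n\,\langle H_{pq}(W_i;\hat s)\rangle,\qquad h_{pq}=\langle H_{pq}(x_i;P_x)\rangle .$$
For $d=2$, put
$$U_\times=\sqrt n\,\big\langle(|W_{1,i}|^2-\hat s_1)(|W_{2,i}|^2-\hat s_2)\big\rangle,\qquad h_\times=m_2-P_x^2 .$$
A superscript $0$ denotes the same statistic with $(W,\hat s)$ replaced by $(Z,S)$.

**Lemma 3.** *Let $U$ be $U_\times$ or $U_{pq}$, and let $h$ be the corresponding quantity. In the second case assume that $p+q\ge2$, that $(p,q)\ne(1,1)$, and that $p=q$ or $\Theta\equiv0$. Then $U=\sqrt n\,h+O_p(1)$. If $P_x\to0$ in probability, then*
$$U=\sqrt n\,h+U^0+o_p(1).\tag{10}$$

*Proof.* First use $S+P_x$ in place of $\hat s$. Given $(x,S,\Theta)$, the summands are independent, and by (4) the statistic has mean $\sqrt n\,h$. Each summand differs from its counterpart in $U^0$ by a term of variance at most $C(S)(|x_i|^2+P_x^2)$. The statistic is therefore $\sqrt n\,h+U^0+O_p(\sqrt{P_x})$.

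Next, $\hat s-S-P_x=O_p(n^{-1/2})$ and $\partial_sH_{pq}=-pqH_{p-1,q-1}$. Restoring $\hat s$ has no effect if $pq=0$. Otherwise it changes $U_{pq}$ by $O_p(|h_{p-1,q-1}|)+o_p(1)$, and $|h_{p-1,q-1}|\le C\sqrt{P_x}$. It changes $U_\times$ by $O_p(n^{-1/2})$. ∎

Under $\mathcal H_0$ the lemma applies with $h=0$. So (F2) forces $h=O_p(n^{-1/2})$. Since $h_{11}=0$, identity (4) gives, for each fixed $l$,
$$m_l=l!\,P_x^l+O_p(n^{-1/2}).\tag{11}$$

**Lemma 4.** *If $d=2$, or if $d=1$, $\Phi=\Phi_N$ and $u$ has memory, then $m_{2k}=O_p(n^{-1/2})$.*

*Proof.* For $d=2$, both $m_2-P_x^2$ and $m_2-2P_x^2$ are $O_p(n^{-1/2})$, and the claim follows.

For $d=1$, let $\langle\cdot\rangle'$ average over the pairs of Definition 2. Apply (F2) to $\sqrt n$ times each of
$$\langle|W_i|^2+|W_{i'}|^2\rangle'-2\hat s,\qquad \langle|W_iW_{i'}|^2\rangle'-\hat s^2.$$
The first gives $\langle|x_i|^2+|x_{i'}|^2\rangle'=2P_x+O_p(n^{-1/2})$. The second then gives
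$$\langle|x_ix_{i'}|^2\rangle'=P_x^2+O_p(n^{-1/2}).\tag{12}$$

Choose unimodular $z_{ii'}$ with $z_{ii'}\mathbb E u_i\bar u_{i'}\ge\gamma$. Applying (F2) to $\sqrt n\,\langle\operatorname{Re}z_{ii'}f(W_i)\overline{f(W_{i'})}\rangle'$ shows that
$$A'=\langle|x_ix_{i'}|^{2N}\operatorname{Re}z_{ii'}u_i\bar u_{i'}\rangle'=O_p(n^{-1/2}).$$
Let $A=\langle|x_ix_{i'}|^{2N}\rangle'$. Since $A'\le A$ and $\mathbb E[A'\mid x]\ge\gamma A$, we have $\Pr\{A'\ge\gamma A/2\mid x\}\ge\gamma/2$. Hence $A=O_p(n^{-1/2})$.

Jensen's inequality and (12) now give $P_x^{2N}=O_p(n^{-1/2})$. Finish with (11). ∎

### B. Comparison with the Gaussian Problem

Consider statistics $F_i=f(W_i)\psi_i(W_i)$ with $|F_i|\le B$, where $\psi_i\ge0$ depends only on the magnitudes $|W_{\ell,i}|$. Integrating over the angles gives $\mathbb E[F_i\mid x,S,\Theta]=\mu_iu_i$, where
$$\mu_i=e^{-|x_i|^2\sum_\ell1/S_\ell}\;\mathbb E_Z\Big[|f(Z_i)|\,\psi_i(Z_i)\prod_\ell I_m\big(2|x_iZ_{\ell,i}|/S_\ell\big)\Big].$$
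Here $I_m$ is the modified Bessel function, with $m=2N$ for $d=1$ and $m=1$ for $d=2$. Since $t^m/m!\le I_m(2t)\le e^{2t}t^m/m!$,
$$e^{-2|x_i|^2/s_0}\,|x_i|^{2k}\,\frac{\mathbb E_Z[|f(Z_i)|^2\psi_i(Z_i)]}{V(S)}\ \le\ \mu_i\ \le\ CB|x_i|^{2k}.\tag{13}$$

Take numbers $0\le b_i\le b\le1/(4B)$ and an independent copy $u'$ of $u$. Define
$$\varphi=\log\mathbb E_{u'}\prod_i\big(1+2b_i\operatorname{Re}\bar u_i'F_i\big),\qquad \Psi(y)=\log\mathbb E_{u'}\prod_ie^{2b_i\operatorname{Re}\bar u_i'y_i-b_i^2}.$$
Under $\mathcal H_0$ the $F_i$ are independent and centered given $S$, so $\mathbb E_0e^\varphi=1$. The function $\Psi$ is convex. Finally, with expectations conditional on $(x,S,\Theta)$, let
$$e_i=\big[(1+4bB)\big(\mathbb E|F_i|^2+|\mathbb EF_i^2|\big)-1\big]_+ .$$
Both $\mu_i$ and $e_i$ depend only on $(x,S)$.

**Lemma 5.** *Let $(x,S)$ have any joint law, with $S_\ell\ge s_0$, independent of $\Theta$. Put $\bar\mu_i=\mathbb E\mu_i$. Then*
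$$\mathbb E\varphi\ge\mathbb E\,\Psi\big((\bar\mu_iu_i+Z_i')_i\big)-C_B\Big(nb^4+b^2\sum_i\mathbb E(\mu_i^2+e_i)\Big).$$

*Proof.* Condition on $(x,S,\Theta)$ and let $Y_i=\mu_iu_i+Z_i'$. Replace the factors of $\varphi$ by those of $\Psi(Y)$, one at a time.

At step $i$, let $\nu$ be the law of $u'_i$ after tilting by all the other factors, and let $v$ be its mean. This law is independent of $(F_i,Y_i)$. The values before and after the step differ by
$$\log(1+2b_i\operatorname{Re}\bar vF_i)-\big[K(b_iY_i)-b_i^2\big],\qquad K(w)=\log\int e^{2\operatorname{Re}\bar zw}\,d\nu(z).$$

For $|t|\le\frac12$ we have $\log(1+t)\ge t-\frac12t^2-|t|^3$. So the first term has mean at least
$$2b_i\mu_i\operatorname{Re}\bar vu_i-b_i^2|v|^2-b_i^2e_i .$$

The derivatives of $K$ of orders one to four are cumulants of bounded variables, so they are bounded by an absolute constant. Expand $K$ at zero.

- The linear term has mean $2b_i\mu_i\operatorname{Re}\bar vu_i$.
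- The quadratic term has mean $b_i^2(1-|v|^2)+O(b_i^2\mu_i^2)$.
- The cubic term has mean $O_B(b_i^3\mu_i)$, because $Z_i'$ is symmetric.
- The remainder has mean $O_B(b_i^4)$.

The bracket therefore has mean
$$2b_i\mu_i\operatorname{Re}\bar vu_i-b_i^2|v|^2+O_B(b_i^2\mu_i^2+b_i^4).$$
Summing over $i$ shows that $\mathbb E\varphi$ is at least $\mathbb E\Psi(Y)$ minus the stated error. Since $\mu$ is independent of $(u,Z')$, Jensen's inequality replaces $\mu$ by $\bar\mu$. ∎

### C. Theorem 1(a)

Let $P_*=\log M/(2Gn)$. By Lemmas 1 and 4, the event $\{P_x\ge P_*,\ m_{2k}\le Cn^{-1/2}\}$ has probability at least $\frac12$ for large $C$ and $n$. Condition on it. By (F3) the divergence stays bounded. Also $P_*^{2k}\le m_{2k}\le Cn^{-1/2}$.

We first show that Alice's mean power is spread over almost all indices. Let
$$t_i=\mathbb E_0e^{-|W_{1,i}|^2}-\mathbb E_1e^{-|W_{1,i}|^2}=\mathbb E\,\frac{1-e^{-|x_i|^2/(1+S_1)}}{1+S_1}.$$
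Then $c\,\mathbb E|x_i|^2\le t_i\le\mathbb E|x_i|^2$.

Put $w_i=t_i-\langle t_i\rangle$, and apply (F1) to $-4\sum_iw_ie^{-|W_{1,i}|^2}$. Its mean under $\mathcal H_1$ is $4\sum w_i^2$. Under $\mathcal H_0$ it is centered given $S$, and Hoeffding's lemma bounds its log-moment generating function at one by $2\sum w_i^2$. Hence $\sum w_i^2\le C$.

The set $E=\{i:t_i<\langle t_i\rangle/2\}$ thus has at most $C/P_*^2$ elements. Outside $E$ we have $\mathbb E|x_i|^2\ge cP_*$.

Take $F_i=\lambda_if(W_i)/(2|f(W_i)|)$ with $\lambda_i\in[0,1]$, so that $B=\frac12$ and $e_i=0$. If $\lambda_i=1$ and $i\notin E$, then (13) and Jensen's inequality give $\bar\mu_i\ge b:=c'P_*^k$. Choose $\lambda_i$ so that $\bar\mu_i=b_i=b$ outside $E$, and set $\lambda_i=b_i=0$ on $E$.

The main term of Lemma 5 is now the divergence of $bu+Z'$ from $Z'$ on the indices outside $E$. The error is $O(nb^4+b^2\sqrt n)=O(1)$. By (F1), the main term is bounded.

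By the chain rule and convexity, restoring one index adds at most $b^2$ to this divergence. Moreover $b^2|E|\le CP_*^{2k-2}\le C$. Hence $\Delta_n(b)\le C$, and (2) gives $b\le Ca_n$. That is, $\log M=O(na_n^{1/k})$. ∎

### D. Theorem 1(b)

Suppose the converse fails. By Lemma 1, along a subsequence there is $\lambda>1$ with $\Pr\{P_x^k\ge\lambda^4P_n^k\}\to1$.

Choose $L_n\to\infty$ with $L_n\le\log n$ and $L_na_n^2\sqrt n\to0$. Condition on $m_{2k}\le L_nn^{-1/2}$. By Lemma 4 this event has probability tending to one, so the divergence is at most $\epsilon+o(1)$. Now $P_x\to0$ uniformly.

*Step 1: estimating the noise.* Let $\mathcal I$ consist of the $\lceil\sqrt n\,\rceil$ indices with the smallest $\mathbb E|x_i|^2$. Put
$$\tilde s_\ell=\max\Big\{s_0,\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}|W_{\ell,i}|^2\Big\}.$$
Then $\tilde s\to S$ in probability. By circular symmetry of the noise, $(x,S,\tilde s)$ is independent of $\Theta$.

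Fix $\eta\in(0,1)$ with $(1-\eta)^2>1/\lambda$. A noncentral chi-square variable stochastically dominates the central one. Hence
$$V(S)\le(1+\eta)V(\tilde s)\tag{14}$$
fails with probability at most $2e^{-c\sqrt n}$.

*Step 2: choosing the statistics.* Put $F_i=0$ on $\mathcal I$, and elsewhere
$$F_i=(1-\eta)\frac{f(W_i)}{\sqrt{V(\tilde s)}}\,\mathbf 1\big\{|f(W_i)|^2\le B^2V(\tilde s)\big\}.$$
Choose $B$ so large that, under (14), the truncation keeps at least a fraction $1-\eta$ of $\mathbb E_Z|f(Z_i)|^2$. By (13), (11) and $P_n^k\gg n^{-1/2}$, with probability tending to one,
$$\langle\mu_i\rangle\ge\frac{(1-\eta)^2}{\sqrt{V(\tilde s)}}\Big(m_k-Cm_{k+1}-\frac{|\mathcal I|}n\Big)\ge\lambda^3g(\tilde s)P_n^k .$$
Since $\mu_i\ge0$, it follows that $\mathbb E[\langle\mu_i\rangle\mid\tilde s]\ge\lambda^2g(\tilde s)P_n^k$ with probability tending to one.

For such $\tilde s$, set all $b_i$ equal to $b=\lambda^2g(\tilde s)P_n^k$. Then scale all $F_i$ down by a common factor so that $\mathbb E[\langle\mu_i\rangle\mid\tilde s]=b$. For other $\tilde s$, set $b=0$. We still have $\mathbb E_0e^\varphi=1$, by conditioning on $S$ and on the samples in $\mathcal I$.

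*Step 3: bounding the error.* Apply Lemma 5 conditionally on $\tilde s$. Under (14), at $x_i=0$ we have $\mathbb EF_i^2=0$ and $\mathbb E|F_i|^2\le1-\eta$. A symbol $x_i$ changes the law of $W_i$ by at most $C|x_i|$ in total variation. So for large $n$,
$$e_i\le\big[C|x_i|-\eta/2\big]_+\le C'|x_i|^{4k}.$$
When (14) fails, $e_i\le4B^2$. Since $b\le Ca_n$, the mean error in Lemma 5 is
$$O\big(na_n^4+L_na_n^2\sqrt n+ne^{-c\sqrt n}\big)=o(1).$$

*Step 4: using homogeneity.* The main term of Lemma 5 is a convex function of the vector $\bar\mu$, invariant under the transitive group. Averaging $\bar\mu$ over the group replaces it by the constant vector $b$. The main term is thus at least $\Delta_n(b)$, and (F1) gives
$$\mathbb E\,\Delta_n(b)\le\epsilon+o(1).\tag{15}$$

With probability tending to one, $b\ge\lambda^{3/2}g(S)P_n^k$. For $t<\lambda g^*$, the probability $\Pr\{\lambda^{3/2}g(S)>t\}$ is bounded below by a positive constant. Hence, uniformly in these $t$,
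$$\Pr\{b>tP_n^k\}\ge(1-o(1))\Pr\{\lambda g(S)>t\}.$$
For $t\ge\lambda g^*$ the right side is zero. Since $\Delta_n$ is increasing, (2) gives
$$\mathbb E\,\Delta_n(b)\ge(1-o(1))\,\mathbb E\,\Delta_n\big(\lambda g(S)P_n^k\big)\ge(1-o(1))\lambda^2\epsilon .$$
This contradicts (15). ∎

### E. Theorems 2 and 3

Let $k=k(\Phi)$. The origin lies outside the compact convex hull of $\{(e^{2jl\theta})_{l=1}^k:\theta\in\Phi\}$. So there are $z_l\in\mathbb C$ with $\operatorname{Re}\sum_lz_le^{2jl\theta}\ge1$ on $\Phi$. Therefore
$$P_x^k\le m_k\le\operatorname{Re}\sum_{l=1}^kz_l\,\langle x_i^{k+l}\bar x_i^{k-l}\rangle=O_p(n^{-1/2}),$$
where the last step uses (4) and $h_{pq}=O_p(n^{-1/2})$. Lemma 1(b) gives the converse of Theorem 2(a). Appendix B proves the statements about $k(\Phi)$.

For the exact constants, note that $P_x\to0$ in probability, by the last display or by Lemma 4. Suppose that a real vector statistic equals $\tau_n+U^0+o_p(1)$, where $\tau_n$ depends only on $x$ and vanishes under $\mathcal H_0$. Suppose also that, given $S$, the vector $U^0$ converges to independent centered normals $\zeta_r$ with variances $\sigma_r^2(S)$.

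By (F2), $\tau_n$ is tight. Let $\tau$ be a subsequential limit. Together with $\hat s$, the statistic converges to $(S,\zeta+\tau)$ under $\mathcal H_1$ and to $(S,\zeta)$ under $\mathcal H_0$, where $\tau$ is independent of $(S,\zeta)$.

By data processing and lower semicontinuity, these limits have divergence at most $\epsilon$. So $\tau$ is integrable. Bounding the divergence from a normal law below by the mean shift gives
$$\sum_r(\mathbb E\tau_r)^2\;\mathbb E\frac1{2\sigma_r^2(S)}\le\epsilon.\tag{16}$$

*Theorem 2(b).* Use $\operatorname{Re}U_{2N,0}-U_{NN}$ if $N\ge2$, and $\operatorname{Re}U_{2,0}$ if $N=1$. On $\Phi_N$ we have $h_{2N,0}=m_N$. For $N\ge2$, (4) gives $h_{NN}=m_N-N!P_x^N+o_p(n^{-1/2})$. So in both cases (10) yields
$$\tau_n=\sqrt n\,N!\,P_x^N,\qquad\sigma^2(S)=\tfrac12(N!)^2c_NS_1^{2N}.$$
By (16), if $\sqrt nP_x^N\ge t>0$ with probability tending to one, then $t^2\,\mathbb ES_1^{-2N}\le c_N\epsilon$. Lemma 1(b) completes the proof.

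*Theorem 3.* Use $U_{22}$ at each receiver, together with $U_\times$. Their noise parts are uncorrelated, with variances $4S_1^4$, $4S_2^4$ and $S_1^2S_2^2$. With $A_n=\sqrt n(m_2-2P_x^2)$, the shift is
$$\tau_n=\big(A_n,\ A_n,\ A_n+\sqrt nP_x^2\big).$$
If $\sqrt nP_x^2\ge t>0$ with probability tending to one, then $\mathbb E\tau_3-\mathbb E\tau_1\ge t$. By (16),
$$2\epsilon\ge\alpha(\mathbb E\tau_1)^2+\beta(\mathbb E\tau_3)^2\ge\frac{\alpha\beta}{\alpha+\beta}\,t^2.$$
Lemma 1(b) completes the proof. ∎

## VI. Numerical Results

The formulas of Theorem 2 give the following values.

| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| exponent | 1/2 | 3/4 | 5/6 | 7/8 |
| $c_N$ | 2 | 8 | 22 | 72 |

For $N=2$, condition (9) reads $\mathbb Et^2=3/2$. QPSK that is switched on with probability $2/3$ is therefore first-order optimal. In Theorem 3 the on-probability of the optimal scheme is $(\alpha+\beta)/(2\alpha+\beta)$. It approaches $3/4$ as both noise powers concentrate at one common value.

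## VII. Conclusion and Future Work

Under the noise uncertainty (1), phase changes the exponent of covert throughput. Against one receiver with known phase, $N$ equally spaced angle pairs give order $n^{1-1/(2N)}$. Against two receivers, with $N\ge2$, the throughput lies between the orders $\sqrt n$ and $n^{3/4}$. Its place in that range is set by the detectability of their relative phase.

We have not determined exact constants for general non-homogeneous phase laws, or the smallest sufficient key. Reflectors whose elements reach several receivers through different channels are another natural direction.

## Appendix A: Proof of Lemma 1

Let $\Lambda(x,y)=2\sqrt G\operatorname{Re}\sum_i\bar x_iy_i-G\|x\|^2$ be Bob's log-likelihood ratio against noise. When $x$ is sent, it is normal with mean $G\|x\|^2$ and variance $2G\|x\|^2$.

(a) For the transmitted word, $\Lambda/(GnP)\to1$ in probability. For an independent word,
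$$\mathbb Ee^\Lambda=\big(\mathbb Ee^{2GP\operatorname{Re}\xi\bar\xi'}\big)^n=e^{O(nP^2)}.$$
Decode with the threshold $(1-\eta)GnP$. Markov's inequality and the union bound give vanishing error for $\log M=(1-2\eta)GnP$. Let $\eta\to0$ slowly.

(b) By a change of measure, the probability of decoding correctly with $\Lambda\le(1-\eta/2)\log M$ is at most $M^{-\eta/2}$. If $G\|x\|^2<(1-\eta)\log M$, Chebyshev's inequality shows that $\Lambda$ exceeds this level with probability $O(1/\log M)$. Reliability gives the claim. ∎

## Appendix B: Radial and Angular Laws

*Existence of (9).* We use the classical rules for the weight $e^{-t}$, whose nodes are nonnegative and whose weights are positive [19].

- The $r$-point Gauss rule is exact through degree $2r-1$. It underestimates moment $2r$ by $(r!)^2$.
- The Radau rule with the node $0$ and $r$ further nodes is exact through degree $2r$. It underestimates moment $2r+1$ by $r!(r+1)!$.

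So one of them matches the moments below $N$ and has $N$th moment $N!(1-1/y)$, where $y=\binom N{\lfloor N/2\rfloor}$. Since $c_N\ge y^2+2\ge2y$, mixing it with a rule exact through degree $N$ gives (9).

*The order $k(\Phi)$.* If $k(\Phi)=\infty$, a weak limit of symmetrized admissible laws is uniform on the circle. Since $\Phi$ is closed, it is then the whole circle.

Now let $\Phi$ have $N$ pairs. Put $z_t=e^{2j\theta_t}$ and give these points probabilities $\pi_t$. Moments $1,\dots,r$ vanish exactly when $1,z,\dots,z^r$ are orthonormal in $L^2(\pi)$. This forces $r\le N-1$, so $k(\Phi)\le N$.

If $r=N-1$, the square matrix $(\sqrt{\pi_t}\,z_t^l)$ is unitary. Hence $\pi_t=1/N$ and $(z_t\bar z_{t'})^N=1$, so the angles are equally spaced. Conversely, the uniform law on any rotation of $\Phi_N$ attains $r=N-1$. ∎

## Appendix C: Proof of Corollary 1

All three models have memory, as adjacent pairs show. Model (ii) and the block model are homogeneous. From (3) and $t-\log(1+t)\ge t^2/(2+2t)$, and from $\mathcal D\le\log(1+\chi^2)$,
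$$\frac{a^4\|R\|_F^2}{2(1+a^2\|R\|)}\le\Delta_n(a)\le\log\mathbb E\,e^{2a^2\operatorname{Re}\sum_iu_i\bar u_i'}.\tag{17}$$

*(i)* Here $\|R\|=\|R\|_F=n$, so $a_n=\Theta(n^{-1/2})$.

*(ii)* We have $I(u;au+Z')\le\log n+\log(1+na^2)$. So $\Delta_n(a)\to\infty$ if $na^2\ge(1+\eta)\log n$.

Distinct frequencies are orthogonal. Applying Jensen's inequality to the likelihood ratios of the false frequencies gives, with $\zeta\sim\mathcal{CN}(0,1)$,
$$\Delta_n(a)\le\mathbb E\log\big(1+4n^{-1}e^{na^2+2a\sqrt n|\zeta|}\big).$$
This tends to zero if $na^2\le(1-\eta)\log n$. Hence $a_n\sim g^*P_n^k\sim\sqrt{\log n/n}$.

*(iii)* In both models $\|R\|\le CT$ and $\|R\|_F^2\ge cnT$. So (17) gives $a_n\le C(nT)^{-1/4}$.

For blocks, the right side of (17) is $(n/T)\log I_0(2Ta^2)\le nTa^4$.

For the random walk, put $w_i=u_i\bar u'_i$ and $\rho=e^{-1/T}$. Then
$$\sum_i w_i=q_1w_1+\sum_{i\ge2}q_i(w_i-\rho w_{i-1}),\qquad q_i=\sum_{l=0}^{n-i}\rho^l\le2T.$$
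Given the past, $\operatorname{Re}(w_i-\rho w_{i-1})$ is a centered 1-Lipschitz function of an $\mathcal N(0,2/T)$ variable. Gaussian concentration bounds the right side of (17) by $4Ta^2+16nTa^4$. Thus $a_n=\Theta((nT)^{-1/4})$ in both models.

Finally, for one block put $t=Ta^2$. Its divergence is at least $t-\log(1+t)$. The argument for (5) bounds it above by $\frac12(I_0(2t)-1)+\frac12(I_0(6t)-1)^{3/2}$. So $\Delta_n(a)\sim nTa^4/2$ when $Ta^2\to0$, which gives the stated constant. ∎
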